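# SHARP WORST-CASE LIMITS ON LOOKAHEAD CERTIFICATES UNDER REPEATED EDIT SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lookahead-Guided Recursive Self-Improvement (LRSI) admits an edit when a lower-tail average of its contribution to sampled successors is nonnegative. Its selection theory covers one later round. We determine the cost of covering $T$ rounds, each drawing $N$ independent proposals from a law that depends only on the version being edited. Consider auditors that observe only contributions and cannot run the future selector. For fixed $N$ and $\varepsilon\in(0,1)$, ruling out an expected contribution below $-\varepsilon$ takes, in the worst case,

$$\exp\big(\Lambda T+\sigma\,\Phi^{-1}(1-\varepsilon)\sqrt T+O(\log T)\big)$$

evaluations, where $\Phi$ is the standard normal distribution function and $\Lambda,\sigma$ are explicit. The upper bound covers every selector that may reject proposals and return to archived versions. The lower bound holds with LRSI itself as the selector. The cost grows by a factor $e^{1/e}$ per round at $N=1$, and by about $4.157$ at LRSI's default $N=8$. For version-independent proposers, we also solve the case in which later edits can be switched off individually, and its exponent is strictly larger.

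## 1 INTRODUCTION

A self-improving agent proposes changes to its own harness and keeps some of them. A change that helps when it is accepted may hurt after others are added. LRSI (Anonymous, 2027) measures this effect by switching an edit on and off inside sampled successors. It requires the worst $\beta$ fraction of these *retained contributions* to have nonnegative mean.

The probes are random proposals, whereas the real successor is selected. Theorem 4 and Proposition 3 of the LRSI paper settle this mismatch for one round. With pool size $N$, validity probability $s$, and acceptance probability $a$, the population gate guarantees nonnegative expected contribution exactly when $\beta\le a/(Ns)$. An accepted edit, however, stays in the agent for many rounds. Iterating the one-round bound requires control of every future acceptance probability. With valid proposals, it also costs a factor of at least $N$ per accepted edit.

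We ask how far any audit of contributions can improve on this. The answer depends on the *reach* of selection: how rare an event can be along unselected continuations while a selector still arrives at it. Throughout, $N$ is fixed and the proposal law depends only on the version being edited.

We make three contributions:

- **We determine the reach of repeated selection.** For selectors with rejection and archives, the worst-case probability of arriving at a rare event has a Gaussian profile, with error $O(\log T/\sqrt T)$ (Theorem 1).
- **We give matching bounds for certification.** At a fixed tolerance $\varepsilon\in(0,1)$, we find the largest safe tail level and the least cost of an audit that sees only contributions, both up to factors polynomial in $T$. At zero tolerance, we find the tail level exactly (Theorems 2 and 3).
- **We separate archives from rollback.** Returning to earlier versions leaves both leading terms equal to those of LRSI. For version-independent proposers, disabling individual edits strictly increases the exponent (Section 5.3).

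## 2 Related Work

**Selection from a finite pool.** The closest result is the one-round theorem of Anonymous (2027), whose sharpness example uses an auxiliary selector that minimizes contribution. Beirami et al. (2025) bound the KL divergence of best-of-$N$ sampling by $\kappa_N=\log N-1+1/N$ and extend the bound to blockwise decoding. Mroueh (2024) treats other divergences through exponential order statistics, a representation we also use. These procedures commit a sample at every step. We allow rejection, backtracking, and rollback, and our exponents strictly exceed $\kappa_N$.

**Rare events and sample size.** Chatterjee & Diaconis (2018) relate the cost of importance sampling to the exponential of a KL divergence. Gaussian second-order terms in testing go back to Strassen (1962). Here the selected law is not given: we optimize jointly over the proposer, the event, and an adaptive selector. We borrow the hitting probability as a measure of progress from multilevel splitting (Glasserman et al., 1999), and expected logarithmic growth from Kelly (1956). Worden (1995) studies related information limits on biological selection. Our normal approximation follows the replacement and smoothing method used by Bolthausen (1982), with a gamma comparison to handle a selector that trades mean for variance.

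**Reliability of self-improvement.** Recent work analyzes benchmark reuse (Sun et al., 2026), noisy acceptance (Hu & Tang, 2026), and the cost of validating a current gain (Cai et al., 2026). Those difficulties arise from evaluation error. Our lower bounds hold with exact evaluations.

## 3 Preliminary Study

**Can rejection alone hide a reversal?** Take $N=1$, so that $\kappa_N=0$. Suppose each proposal is helpful with probability $p$. A selector that keeps only helpful proposals collects about $pT$ of them in $T$ rounds. Let the audited edit become harmful once that many edits have been added, all of them helpful. An unselected continuation gets there with probability about $p^{pT}$. This is smallest at $p=1/e$, where it equals $e^{-T/e}$.

This is the familiar calculation for splitting a rare event into equal stages, and it serves only as motivation. It leaves open whether graded proposals, version-dependent laws, or backtracking can do more.

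> **Design Principle.** Score each version by the probability that an unselected continuation from it becomes harmful. Then bound how quickly selection can increase the logarithm of that score.

## 4 METHOD

**Overview.** We define multi-round probes and two classes of selectors. Each class leads to a one-round optimization problem, whose solution determines the reach over $T$ rounds. Logarithms are natural, and all sets and rules are measurable.

### 4.1 PROBING SEVERAL ROUNDS AHEAD

Fix an audited edit $\delta_0$. A *version* $v$ is a finite sequence of later edits, and $v\delta$ denotes $v$ followed by $\delta$. The retained contribution of $\delta_0$ is

$$r(v)=J_{\rm on}(v)-J_{\rm off}(v)\in[-1,1],$$

where the two utilities lie in $[0,1]$ and differ in whether $\delta_0$ is enabled. A *proposer* is a probability kernel $P(\cdot\mid v)$ on valid edits. It is *stationary* if it does not depend on $v$.

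A *rollout* starts at $V_0=\varnothing$ and appends one proposal at each step, without selection. Its score is $m=\min_{0\le t\le T}r(V_t)$. If $F_m$ is the distribution function of $m$, the lower-tail conditional value-at-risk (Rockafellar & Uryasev, 2002) is

$$R_\beta=\frac1\beta\int_0^\beta F_m^{-1}(p)\,dp=1-\int_{-1}^1\min\{1,F_m(z)/\beta\}\,dz. \tag{1}$$

It is nondecreasing in $\beta\in(0,1]$. The *$T$-round gate* accepts $\delta_0$ when $R_\beta\ge0$.

### 4.2 SELECTING WITH ARCHIVES OR ROLLBACK

An **archive selector** initially holds $\varnothing$. In each round it chooses a held version $v$, draws $N$ independent edits from $P(\cdot\mid v)$, and may keep all the resulting versions. After $T$ rounds it outputs any held version. LRSI is a special case, since it extends its current version or abstains. Discarding invalid proposals only restricts its choices.

A **rollback selector** is defined for stationary proposers. In each round it draws $N$ independent edits and registers at most one. After $T$ rounds it outputs any subsequence of the registered edits. This models pruning through the fallbacks that LRSI stores with each edit.

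Both kinds may randomize, know $P$ and $r$, and use extra lookahead samples that they discard. Neither sees a pool before it is drawn. For either class and $y\ge0$, the *reach* is

$$H_T(y)=\sup\Pr(\text{output}\in B).$$

The supremum ranges over proposers, selectors in the class, and sets $B$ of versions with $\Pr(V_t\in B\text{ for some }t\le T)\le e^{-y}$.

### 4.3 THE GROWTH CONSTANTS

For archives, put $\varphi(x)=\max\{1,x\}$ and $j=1$. For rollback, put $\varphi(x)=1+x$ and $j=0$. Call a random variable *admissible* if it has the law of

$$\xi=\log\varphi\big(\max_{i\le N}X_i\big),\qquad X_i\ge0\text{ i.i.d.},\quad \mathbb EX_i\le1. \tag{2}$$

Let $t_0\in(0,1)$ be the unique root of

$$\begin{aligned}e(1-t^N)&=Nt^{N-1}&&\text{(archives)},\\ 1-t^N&=Nt^{N-1}(2-t)&&\text{(rollback, }N\ge2).\end{aligned} \tag{3}$$

With $\tau=-N\log t_0$ and $E$ a standard exponential variable, define

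$$\xi^*=\mathbf 1\{E<\tau\}\big[j+(1-1/N)(\tau-E)\big],\qquad \Lambda=\mathbb E\xi^*,\qquad\sigma^2=\operatorname{Var}\xi^*. \tag{4}$$

Thus $\Lambda=j(1-e^{-\tau})+(1-1/N)(\tau-1+e^{-\tau})$ and $\sigma>0$. In the remaining case, rollback with $N=1$, set $\xi^*=\Lambda=\log2$ and $\sigma=0$. Lemma 2 shows that $\xi^*$ has the largest mean among admissible variables.

### 4.4 THE REACH OF REPEATED SELECTION

**Theorem 1 (Gaussian profile of the reach).** *Fix $N$. For archive selectors, and for rollback selectors with $N\ge2$, there is a constant $C_N$ such that for all $T\ge2$ and $y\ge0$,*

$$\left|H_T(y)-\Phi\!\left(\frac{\Lambda T-y}{\sigma\sqrt T}\right)\right|\le C_N\frac{\log T}{\sqrt T}.$$

*For rollback with $N=1$ and $T\ge2$, we have $H_T(y)\le2^Te^{-y}$, and $H_T(y)\ge1-1/T$ whenever $0\le y\le T\log2-3\log T$.*

*Proof sketch.* Assign each version its probability of leading to $B$ without selection. Track the maximum over an archive, or the sum over the subsequences available to rollback. Each round increases the logarithm of this potential by at most an admissible variable. An increment can move its second moment away from that of $\xi^*$ only at a quadratic cost in mean, which yields the upper bound. Two explicit instances realize independent copies of $\xi^*$. Appendices A.1–A.4 contain the full proof. □

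## 5 Consequences

We ask which tail level protects an edit (**RQ1**), whether another audit can do better (**RQ2**), and which powers of the selector matter (**RQ3**). Write

$$y_\varepsilon=\Lambda T+\sigma\,\Phi^{-1}(1-\varepsilon)\sqrt T.$$

In asymptotic statements, $T\to\infty$ with $N$ and $\varepsilon$ fixed.

### 5.1 RQ1: Which tail level protects an edit?

Call $\beta$ *$\varepsilon$-safe* if $R_\beta\ge0$ implies $\mathbb E\,r(\text{output})\ge-\varepsilon$ for every instance and every selector in the class. Let $\beta_\varepsilon$ be the supremum of the $\varepsilon$-safe levels.

**Theorem 2 (Largest safe tail level).** *For either class of selectors:*

*(a) For all $N,T\ge1$, the level $\beta$ is $0$-safe if and only if $\beta\le1/A_T$, where*

$$A_T=\max_{0\le t\le T}\binom TtN^t.$$

*(b) For $\varepsilon\in(0,1)$, we have $\log(1/\beta_\varepsilon)=y_\varepsilon+O(\log T)$. The archive formula is unchanged if LRSI is the only selector considered.*

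At $T=1$, part (a) gives $1/N$, the threshold of Anonymous (2027) at $a=s=1$. By Stirling's formula, $A_T$ has order $(N+1)^T/\sqrt T$. The proofs are in Appendices A.5 and A.6.

> **Takeaway RQ1.** Against archives with $N=8$, zero loss requires a tail level of about $9^{-T}$. Any fixed tolerance in $(0,1)$ changes the base from $9$ to about $4.157$.

### 5.2 RQ2: Can another audit do better?

A *contribution auditor* adaptively draws proposals at versions it has built and evaluates $r$ exactly at versions of its choice among them. With a stationary proposer, it may also assemble any sequence of distinct drawn edits. It observes only contributions. In particular, it cannot inspect the edits or run the future selector.

The auditor is *$\varepsilon$-valid* if it meets two conditions:

1. It accepts with probability at least $2/3$ whenever $r>0$ everywhere.
2. It rejects with probability at least $2/3$ whenever some selector in the class has $\mathbb E\,r(\text{output})<-\varepsilon$.

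Let $K_\varepsilon$ be the least worst-case number of evaluations made by an $\varepsilon$-valid auditor.

**Theorem 3 (Cost of certification).** *For either class and $\varepsilon\in(0,1)$,*

$$\log K_\varepsilon=\Lambda T+\sigma\,\Phi^{-1}(1-\varepsilon)\sqrt T+O(\log T).$$

*Independent rollouts attain the upper bound. The archive lower bound holds even if the proposer is stationary, edits commute, and LRSI is the only selector considered.*

Appendix A.5 gives the proof. The restriction on information matters: an auditor that can run a known selector can sample its output directly.

> **Takeaway RQ2.** Among contribution auditors, adaptive branching and other risk measures save at most a polynomial factor over independent rollouts in the worst case.

### 5.3 RQ3: Which powers of the selector matter?

The exponents satisfy

$$\kappa_N<\Lambda_{\rm archive}<\Lambda_{\rm rollback}\le\log(N+1), \tag{5}$$

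with equality on the right only at $N=1$ (Appendix A.2).

Table 1: **Growth factor per round.** The middle columns give $e^\Lambda$, with $\sigma$ in parentheses. Values are rounded.

| $N$ | KL benchmark $e^{\kappa_N}$ | LRSI and archives | Rollback | Zero-loss gate |
|---|---|---|---|---|
| 1 | 1 | 1.445 (0.482) | 2 (0) | 2 |
| 2 | 1.213 | 1.853 (0.605) | 2.346 (0.393) | 3 |
| 8 | 3.335 | 4.157 (0.820) | 4.865 (0.702) | 9 |

The effect is already large at short horizons. The LRSI experiments use $N=8$ and up to nine rounds after the first edit. Here $9\Lambda-3\sigma\approx10.36>\log30{,}000$. By Cantelli's inequality, a sum of nine independent copies of $\xi^*$ reaches $9\Lambda-3\sigma$ with probability at least $1/2$. In the instance of Appendices A.4–A.5, LRSI therefore reverses the audited edit at least half the time, although fewer than one rollout in $30{,}000$ shows any harm.

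> **Takeaway RQ3.** Greedy selection with rejection already matches the two leading terms of an arbitrary archive search. Switching off individual edits reaches exponentially rarer events.

## 6 Conclusion

For fixed $N$ and proposers that depend only on the current version, we determined the cost of extending LRSI's certificate through audits of contributions, up to polynomial factors. The bounds are worst-case, and the hard instances use interactions among many edits. They do not predict reversal rates on benchmarks. We have not determined the coefficient of $\log T$, or the reach of rollback with a version-dependent proposer.

## A PROOFS

Positive constants $c,C$ may change between occurrences. They never depend on $T$, $y$, the instance, or the selector.

### A.1 A POTENTIAL FOR EACH SELECTOR

**Lemma 1 (Reduction to increments).** *Suppose a rollout visits $B$ with probability at most $e^{-y}$. For every selector there are adapted variables $\xi_1,\dots,\xi_T$, each conditionally admissible given the past, such that an output in $B$ implies $\sum_k\xi_k\ge y$.*

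*Proof.* For $|v|\le T$, let $u(v)$ be the probability that a rollout started at $v$ visits $B$ at some length between $|v|$ and $T$. Then $u(\varnothing)\le e^{-y}$, $u=1$ on $B$, and

$$\int u(v\delta)\,P(d\delta\mid v)\le u(v)\qquad(|v|<T). \tag{6}$$

The past at round $k$ includes every choice made before its pool $\delta_1,\dots,\delta_N$ is drawn.

For archives, we may assume that all generated versions are kept. Let $Z_k$ be the maximum of $e^{-y}$ and the values of $u$ on versions held after round $k$. If round $k$ expands $v$, put $X_i=u(v\delta_i)/Z_{k-1}$. By (6), these variables are conditionally i.i.d. with mean at most one. Moreover, $Z_k=Z_{k-1}\max\{1,\max_iX_i\}$.

For rollback, let $L_k$ be the list registered after round $k$. Put

$$Z_k=e^{-y}-u(\varnothing)+\sum_{v\subseteq L_k}u(v),\qquad X_i=\frac1{Z_{k-1}}\sum_{v\subseteq L_{k-1}}u(v\delta_i),$$

where the sums range over subsets of positions. Stationarity and (6) again make the $X_i$ conditionally i.i.d. with mean at most one. Registering $\delta_i$ multiplies the potential by $1+X_i$, so $Z_k\le Z_{k-1}(1+\max_iX_i)$.

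In both cases $Z_0=e^{-y}$, and an output in $B$ forces $Z_T\ge1$. Take $\xi_k=\log\varphi(\max_iX_i)$. □

### A.2 THE EXTREMAL INCREMENT AND ITS STABILITY

**Lemma 2 (Optimality and stability).** *The variable $\xi^*$ is admissible, with a bounded $X^*$ of mean one in (2). Every admissible $\xi$ satisfies*

$$\xi\ge0,\qquad\mathbb Ee^\xi\le N+1,\qquad D:=\Lambda-\mathbb E\xi\ge0.$$

*If $\sigma>0$, then also $|\mathbb E(\xi-\Lambda)^2-\sigma^2|\le C\sqrt D$.*

*Proof.* The first two inequalities follow from $1\le\varphi(\max_iX_i)\le1+\sum_iX_i$. For rollback with $N=1$, take $X^*=1$ and apply Jensen's inequality. We now treat the other cases.

*The optimizer.* Let $w(t)=Nt^{N-1}$ be the density of the maximum of $N$ uniforms. For $t_0\in(0,1)$, define

$$\lambda=e^{-j}w(t_0),\qquad g(t)=j+(N-1)\max\{0,\log(t/t_0)\},$$

$$\ell^*=g\,\mathbf 1_{(t_0,1)},\qquad q^*=(e^g-1+j)\,\mathbf 1_{(t_0,1)}.$$

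Then $\log\varphi(q^*)=\ell^*$. Also $\lambda e^g\ge w$, with equality on $(t_0,1)$.

The integral of $q^*$ is continuous and strictly decreasing in $t_0$. It tends to zero as $t_0\uparrow1$. As $t_0\downarrow0$, it tends to $\infty$ if $N\ge2$ and to $e$ if $N=1$. Exactly one $t_0$ therefore satisfies

$$1=\int_0^1q^*=\frac{1-t_0^N}{\lambda}-(1-j)(1-t_0),$$

and this equation is (3). Set $X^*=q^*(U)$ with $U$ uniform. Since $q^*$ is nondecreasing and the maximum of $N$ uniforms has the law of $e^{-E/N}$, this choice produces (4).

*Optimality.* Let $q$ be the quantile function of any $X_i$ in (2), and put $\ell=\log\varphi(q)$. Then $\mathbb Ef(\xi)=\int wf(\ell)$. With $\Delta=w(\ell^*-\ell)+\lambda(q-q^*)$, we have

$$D=\int\Delta+\lambda\Big(1-\int q\Big). \tag{7}$$

For rollback, call every $t$ *active*. For archives, call $t$ active when $q(t)>1$. At active points $q=e^\ell-1+j$, and

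$$\Delta\ge\lambda\big[e^\ell-e^g-e^g(\ell-g)\big]\ge\tfrac\lambda2(\ell-g)^2. \tag{8}$$

The first inequality is an identity for $t>t_0$. For $t\le t_0$, it follows from $g=j$, $w\le\lambda e^j$, and $e^j(1-j)=1-j$. The second uses $\ell,g\ge0$.

Inactive points occur only for archives. There $\ell=0$, and

$$\Delta=\lambda q+w(g-1)\mathbf 1_{(t_0,1)}\ge\lambda q. \tag{9}$$

Thus both terms in (7) are nonnegative. Hence $0\le D\le\Lambda$, and each term is at most $D$.

*Stability.* We claim that

$$\int|\ell-\ell^*|+\int(\ell-\ell^*)^2\le C\sqrt D. \tag{10}$$

For rollback, $\ell^*=g$, so (10) follows from (8) and Cauchy–Schwarz.

For archives, the active set is an interval $(t_1,1)$, up to an endpoint. On it, (8) and the boundedness of $g$ give

$$|q-e^g|\le\Delta/\lambda+e^g|\ell-g|\le\Delta/\lambda+C\sqrt\Delta.$$

By (9) and (7), $\int_0^{t_1}q\le D/\lambda$ and $|1-\int q|\le D/\lambda$. Consequently,

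$$\Big|\int_{t_1}^1e^g-1\Big|\le C\sqrt D.$$

Since $\int_{t_0}^1e^g=1$ and $e^g\ge1$, we obtain $|t_1-t_0|\le C\sqrt D$. Now (10) follows from (8) and the decomposition

$$\ell-\ell^*=(\ell-g)\mathbf 1_{(t_1,1)}+g\big(\mathbf 1_{(t_1,1)}-\mathbf 1_{(t_0,1)}\big).$$

Finally, $|(\ell-\Lambda)^2-(\ell^*-\Lambda)^2|\le(\ell-\ell^*)^2+C|\ell-\ell^*|$. Integrating against $w\le N$ completes the proof. □

*Proof of (5).* For $N\ge2$, take $q=w$. Then $\Lambda_{\rm archive}\ge\int w\max\{0,\log w\}>\int w\log w=\kappa_N$. For $N=1$, the first inequality is $0<1/e$. For the second, insert the archive optimizer into the rollback problem and use $1+x>\max\{1,x\}$ for $x>0$. The last is Jensen's inequality with $\mathbb Ee^{\xi^*}\le N+1$. It is strict for $N\ge2$ because $\xi^*$ is then nonconstant. □

### A.3 A ONE-SIDED NORMAL APPROXIMATION

**Lemma 3 (Adaptively chosen increments).** *Fix $\sigma>0$ and $C_0\ge1$. Let $\zeta_1,\dots,\zeta_T$ be adapted, and suppose each conditional law given the past satisfies*

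$$\mathbb Ee^{|\zeta|}\le C_0,\qquad\mathbb E\zeta\le0,\qquad|\mathbb E\zeta^2-\sigma^2|\le C_0\sqrt{-\mathbb E\zeta}. \tag{11}$$

*Then, with $C$ depending only on $\sigma$ and $C_0$, for all $T\ge2$ and $x\in\mathbb R$,*

$$\Pr\Big(\sum_k\zeta_k\ge x\Big)\le\Phi\Big(\frac{-x}{\sigma\sqrt T}\Big)+C\frac{\log T}{\sqrt T}.$$

*Proof. Step 1: a gamma variable dominates on exponential test functions.* Put $\psi_\theta(t)=\int_0^te^{\theta v}\,dv$. Let $\zeta$ satisfy (11), and write $D=-\mathbb E\zeta$. For $|\theta|\le1/2$, Taylor's theorem gives

$$\mathbb E\psi_\theta(\zeta)\le-D+\tfrac12\theta\sigma^2+\tfrac12|\theta|C_0\sqrt D+C\theta^2\le\tfrac12\theta\sigma^2+C_1\theta^2.$$

The last step maximizes over $\sqrt D$.

Let $G$ be gamma distributed with scale $b=3(C_1+1)/\sigma^2$ and shape $\alpha=\sigma^2/b^2$. Put $\mu=\alpha b$ and $\zeta^\circ=G-\mu$. The first three moments of $\zeta^\circ$ are $0$, $\sigma^2$, and $2\sigma^2b$. Hence

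$$\mathbb E\psi_\theta(\zeta^\circ)=\tfrac12\theta\sigma^2+(C_1+1)\theta^2+O(|\theta|^3).$$

We can therefore fix $0<\theta_0\le\min\{1/2,1/(4b)\}$ such that, for every law satisfying (11),

$$\mathbb E\psi_\theta(\zeta)\le\mathbb E\psi_\theta(\zeta^\circ)\qquad(|\theta|\le\theta_0). \tag{12}$$

*Step 2: replacing one increment.* For independent copies of $\zeta^\circ$, define

$$F_s(z)=\Pr(z+\zeta^\circ_1+\dots+\zeta^\circ_s\ge0).$$

This function is nondecreasing and equals one for $z\ge\mu s$. It satisfies $F_{s+1}(z)=\mathbb EF_s(z+\zeta^\circ)$. We show that there are constants $d>0$ and $s_1$ such that

$$\mathbb EF_s(z+\zeta-d/s)\le F_{s+1}(z)+Ce^{-cs}\qquad(z\in\mathbb R,\ s\ge s_1). \tag{13}$$

For $z<\mu s$, the derivative $F_s'(z)$ is proportional to $(\mu s-z)^{\alpha s-1}e^{z/b}$. Thus

$$\theta:=(\log F_s')'(z)=\frac{b-z}{b(\mu s-z)},\qquad(\log F_s')''(z)=-\frac{\alpha s-1}{(\mu s-z)^2}.$$

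For large $s$, the second expression lies in $[-4/(\sigma^2s),0]$ whenever $|z|\le\mu s/2$. Fix $0<\eta\le\mu/4$ small enough that $|\theta|\le\theta_0$ for all $|z|\le\eta s$ and all large $s$.

Suppose first that $|z|\le\eta s$. For $|v|\le\eta s$, expanding $\log F_s'$ gives

$$|F_s'(z+v)-F_s'(z)e^{\theta v}|\le F_s'(z)e^{\theta v}\frac{2v^2}{\sigma^2s}.$$

It follows that, for every real $t$,

$$|F_s(z+t)-F_s(z)-F_s'(z)\psi_\theta(t)|\le\frac CsF_s'(z)|t|^3e^{\theta_0|t|}+\mathbf 1\{|t|>\eta s\}.$$

For $|t|\le\eta s$, this comes from integration. Otherwise, use $0\le F_s\le1$ and $|\psi_\theta(t)|\le|t|^3e^{\theta_0|t|}/(\eta s)^2$.

Let $Y$ be either $\zeta^\circ$ or $\zeta-a$ with $0\le a\le1$. These variables have uniformly bounded $\mathbb Ee^{2\theta_0|Y|}$, so

$$\mathbb EF_s(z+Y)=F_s(z)+F_s'(z)\big[\mathbb E\psi_\theta(Y)+O(1/s)\big]+O(e^{-cs}), \tag{14}$$

with constants independent of $a$. By Jensen's inequality and (12),

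$$\mathbb E\psi_\theta(\zeta-a)\le\mathbb E\psi_\theta(\zeta)-a\,\mathbb Ee^{-|\zeta|-1}\le\mathbb E\psi_\theta(\zeta^\circ)-\frac a{eC_0}.$$

Take $a=d/s$, with $d$ large enough to absorb the $O(1/s)$ terms in both applications of (14), and require $s_1\ge d$. This proves (13) for $|z|\le\eta s$.

If $z>\eta s$, a Chernoff bound gives $F_{s+1}(z)\ge1-Ce^{-cs}$. If $z<-\eta s$, the left side of (13) is at most

$$\Pr(\zeta>\eta s/2)+F_s(-\eta s/2)\le Ce^{-cs}.$$

So (13) holds for all $z$.

*Step 3: iteration.* Choose an integer $s_0\ge s_1$ with $s_0=O(\log T)$ and $\sum_{s\ge s_0}e^{-cs}\le1/T$. For $0\le k\le T$, put

$$z_k=\sum_{i\le k}\zeta_i-x+\mu s_0+\sum_{s=s_0}^{s_0+T-k-1}\frac ds.$$

If $\sum_{i\le T}\zeta_i\ge x$, then $F_{s_0}(z_T)=1$. Apply (13) conditionally at each step, with $s=s_0+T-k-1$ and $z=z_k$. This gives

$$\Pr\Big(\sum_i\zeta_i\ge x\Big)\le\mathbb EF_{s_0}(z_T)\le F_{s_0+T}(z_0)+C/T.$$

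Here $z_0=-x+O(\log T)$. The classical Berry–Esseen theorem gives $\sup_z|F_s(z)-\Phi(z/(\sigma\sqrt s))|\le C/\sqrt s$. Removing the shift in $z_0$ costs $O(\log T/\sqrt T)$. Replacing $s_0+T$ by $T$ costs $O(s_0/T)$, because $|v\Phi'(v)|$ is bounded. □

### A.4 MATCHING INSTANCES AND PROOF OF THEOREM 1

*Upper bounds.* If $\sigma>0$, Lemmas 1 and 2 show that $\zeta_k=\xi_k-\Lambda$ satisfies (11). Apply Lemma 3 with $x=y-\Lambda T$. For rollback with $N=1$, use $\mathbb E\exp(\sum_k\xi_k)\le2^T$ and Markov's inequality.

*The proposer.* An edit is a pair $(x,\omega)$. The coordinate $x$ has the law of $X^*$ for the class in question, and $\omega$ is independent and uniform on $[0,1)$. The proposer is stationary. Let $\Pi(v)$ be the product of the $x$-coordinates in $v$. Write $S_T$ for a sum of $T$ independent copies of $\xi^*$.

*Archives.* Put

$$B=\{v:\Pi(v)\ge e^y\}.$$

Along a rollout, $\Pi$ is a nonnegative martingale starting at one. By Ville's maximal inequality, the rollout visits $B$ with probability at most $e^{-y}$.

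The *greedy selector* appends the proposal with the largest $x$ if that value is positive, and otherwise abstains. Positive values of $X^*$ are at least $e$. Each round therefore multiplies $\Pi$ by $\max\{1,\max_ix_i\}$, and

$$\Pr(\text{output}\in B)=\Pr(S_T\ge y). \tag{15}$$

*Rollback.* Let $p=e^{-y}/T$, and put

$$B=\Big\{v\ne\varnothing:\Big(\sum_{\delta\in v}\omega(\delta)\bmod1\Big)<p\,\Pi(v)\Big\}.$$

A sequence of independent proposals lies in $B$ with probability at most $p\,\mathbb E\Pi=p$. A rollout therefore visits $B$ with probability at most $Tp=e^{-y}$.

The selector registers the proposal with the largest $x$ in each round, breaking ties by position. It outputs a subsequence in $B$ if one exists. Condition on all $x$-coordinates. The registered $\omega$-coordinates remain independent and uniform.

For two distinct nonempty index sets, one contains an index absent from the other. Conditioning on all other coordinates shows that the two sums modulo one are independent and uniform. The events $\{v\in B\}$ are thus pairwise independent, with probabilities $\min\{1,p\Pi(v)\}$.

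If one of these probabilities is one, the selector succeeds. Otherwise, the number of subsequences in $B$ has mean

$$M=p\Big(\prod_{k=1}^T(1+x_k)-1\Big)=p\,(e^{S_T}-1)$$

and variance at most $M$. By Chebyshev's inequality, it is zero with probability at most $1/M$. If $S_T\ge y+3\log T$, then $M\ge T^2-1/T\ge T$. Hence

$$\Pr(\text{output}\in B)\ge\Pr(S_T\ge y+3\log T)-1/T. \tag{16}$$

If $\sigma>0$, applying the Berry–Esseen theorem to (15) and (16) gives the lower bound in Theorem 1. In the remaining case, $S_T=T\log2$ in (16). □

### A.5 PROOFS OF THEOREM 2(b) AND THEOREM 3

Put $y^\pm=y_\varepsilon\pm C\log T$. For a sufficiently large constant $C$ and all large $T$, Appendix A.4 gives

$$H_T(y^+)\le\varepsilon,\qquad\Pr(\text{output}\in B)\ge\varepsilon+T^{-1/2}\ \text{ in the instance built with }y=y^-. \tag{17}$$

When $\sigma>0$, this uses the positivity of $\Phi'$ at $\Phi^{-1}(\varepsilon)$. When $\sigma=0$, the two probabilities tend to zero and one, respectively.

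*Utilities.* In the instance built with $y^-$, let $\gamma=1/T$ and let $\bar x$ be an upper bound on $X^*$. Give every task and seed the utilities

$$J_{\rm on}(v)=\gamma+\gamma\min\Big\{1,\sum_{\delta\in v}\frac{x(\delta)}{(T+1)\bar x}\Big\},\qquad J_{\rm off}(v)=\begin{cases}1,&v\in B,\\J_{\rm on}(v)-\gamma,&v\notin B.\end{cases}$$

They lie in $[0,1]$ and do not depend on the order of edits. Outside $B$ we have $r=\gamma$, so $\delta_0$ has positive immediate gain. Everywhere, $\gamma-\mathbf 1_B\le r\le2\gamma-\mathbf 1_B$. For large $T$, (17) yields

$$\mathbb E\,r(\text{output})\le2/T-\varepsilon-T^{-1/2}<-\varepsilon. \tag{18}$$

*LRSI is the greedy selector.* Its later rounds keep $\delta_0$ enabled and evaluate versions of length at most $T+1$, where $J_{\rm on}$ is additive. Each later edit has a nonnegative immediate gain proportional to its $x$-coordinate, and the same contribution in every successor. It therefore passes LRSI's gate for any tail level and any number of probes. LRSI commits the proposal with the largest positive $x$ and abstains if none exists. This is the selector in (15).

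*Proof of Theorem 2(b).* If $R_\beta\ge0$, then $\Pr(m<0)\le\beta$. Applying the definition of reach to $\{r<0\}$ gives

$$\mathbb E\,r(\text{output})\ge-H_T(\log(1/\beta)).$$

So $e^{-y^+}$ is $\varepsilon$-safe. Conversely, the instance above has $R_\beta\ge\gamma-e^{-y^-}/\beta$. It passes the gate at every $\beta\ge Te^{-y^-}$, and (18) shows that these levels are unsafe. Therefore $e^{-y^+}\le\beta_\varepsilon\le Te^{-y^-}$. □

*Proof of Theorem 3.* Draw $\lceil2e^{y^+}\rceil$ independent rollouts and evaluate all $T+1$ versions in each. Reject exactly when a negative contribution appears. This auditor always accepts if $r>0$ everywhere. If some selector has expected contribution below $-\varepsilon$, its output lies in $\{r<0\}$ with probability greater than $\varepsilon$. By (17), each rollout visits that set with probability greater than $e^{-y^+}$. All rollouts miss it with probability at most $e^{-2}<1/3$.

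For the lower bound, take an $\varepsilon$-valid auditor making at most $K$ evaluations. Compare the instance above with a null instance having the same proposer and $r\equiv\gamma$. Couple the two runs through the same edits and the same internal randomness.

In the null run every answer is $\gamma$, so the indices of the edits in each query are independent of their values. Each queried version is thus a sequence of independent proposals. It lies in $B$ with probability at most $e^{-y^-}$, by Markov's inequality for archives and by construction for rollback.

The runs agree unless a query of the null run lies in $B$. Their acceptance probabilities differ by at least $1/3$, so $Ke^{-y^-}\ge1/3$. Together with the upper bound,

$$e^{y^-}/3\le K_\varepsilon\le(T+1)\lceil2e^{y^+}\rceil.\qquad\square$$

### A.6 PROOF OF THEOREM 2(a)

*Sufficiency.* For a set $B$, let $B_t$ consist of the length-$t$ versions in $B$ with no proper prefix in $B$. A rollout visits $B$ with probability $\sum_{t\le T}\Pr(V_t\in B_t)$. If the output lies in $B$, one of its prefixes lies in some $B_t$.

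A length-$t$ prefix is specified by rounds $k_1<\dots<k_t$ and one pool position in each. There are $\binom TtN^t$ choices. Fix one of them.

For rollback, the chosen edits have the law of $V_t$. For archives, restrict to the event that round $k_1$ expands $\varnothing$ and each later round $k_i$ expands the specified child from round $k_{i-1}$. Each parent is chosen before its pool is drawn. We can therefore integrate out the chosen edits from last to first, bounding each indicator of a parent choice by one. This shows that their law on this event is dominated by the law of $V_t$.

A union bound gives

$$\Pr(\text{output}\in B)\le\sum_{t=0}^T\binom TtN^t\Pr(V_t\in B_t)\le A_T\Pr(\text{a rollout visits }B).$$

Apply this to $B=\{r\le z\}$ and integrate over $z$. By (1),

$$\mathbb E\,r(\text{output})\ge1-\int_{-1}^1\min\{1,A_TF_m(z)\}\,dz=R_{1/A_T}.$$

Every $\beta\le1/A_T$ is therefore $0$-safe.

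*Necessity.* Let $\beta>1/A_T$, and choose $t\ge1$ attaining $A_T$. Use a stationary proposer that marks each edit with probability $p$. Let $B$ consist of the length-$t$ versions whose edits are all marked. For small $p$, set $r=p^t/\beta-\mathbf 1_B$. Then $R_\beta=0$.

Consider the selector that appends a marked edit whenever one is offered, until it holds $t$ edits. It belongs to both classes. It succeeds when at least $t$ pools contain a marked edit, which has probability $(A_T+o(1))p^t$ as $p\downarrow0$. Its expected contribution is

$$\big(1/\beta-A_T+o(1)\big)p^t,$$

which is negative for sufficiently small $p$. □
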